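# Exact Peer-to-Peer Optimization with a Byzantine Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact distributed optimization among $n$ peers, up to $f$ of which are Byzantine faulty. All non-faulty agents can be guaranteed to find the minimizer of their aggregate cost only under $2f$-redundancy, which requires $f<n/2$. We determine how many of them can find it when this condition fails. Suppose that the non-faulty costs share a minimizer and that any other point minimizes at most a fraction $\rho$ of them. If each agent can send one message without equivocation, we obtain the exact optimal fraction of successful agents. It is at least $1-\rho f/((1-\rho)(n-f))$, and it is positive, uniformly in $n$, precisely when $f/n<1-\rho$. In particular, if a bounded number of agents suffices to determine the solution, almost every non-faulty agent succeeds as long as $n-f\gg\sqrt n$. The faulty agents may know all the cost functions.

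Over ordinary pairwise channels, the optimal fraction drops to about $(n-f)/n$. The same happens if all agents must produce the same output. Channels shared by three agents restore the optimum for every $f$. Finally, under a bound on the covariance of the non-faulty gradients, we give a polynomial-time gradient method that tolerates a Byzantine majority. It converges linearly, and neither its fault-tolerance nor its rate depends on the dimension.

## 1 Introduction

In peer-to-peer (P2P) optimization, each of $n$ agents holds a cost function $Q_i:\mathbb R^d\to\mathbb R$, and the agents cooperate without a server. Up to $f\ge1$ of them may be Byzantine faulty. We write $\mathcal H$ for the set of non-faulty agents and $h=n-f\ge1$, so that $|\mathcal H|\ge h$. The non-faulty agents seek

$$x^*=\arg\min_x Q_{\mathcal H}(x),\qquad Q_{\mathcal H}=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}Q_i .$$

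We assume throughout that this minimizer is unique.

For example, each agent may hold a few linear measurements of an unknown vector, with $Q_i$ its squared residual. Such an agent cannot compute $x^*$ alone, but it can reject most wrong answers. An adversary that knows the measurements can tailor a wrong answer to any one agent. We ask how many agents it can mislead at the same time.

### 1.1 Byzantine fault-tolerance

Gupta and Vaidya [16] call an algorithm *$f$-resilient* if all the non-faulty agents output the same minimizer of $Q_{\mathcal H}$. For convex differentiable costs, this requires *$2f$-redundancy*: any $n-2f$ non-faulty agents must have the same aggregate minimizers as all of them [15]. Under that condition, they prove that a filtered P2P gradient-descent method is $f$-resilient when $f/n<\lambda/(\lambda+2\sqrt d\mu)$. Here $\mu$ is the smoothness constant and $\lambda$ is the strong convexity constant.

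The impossibility result of [15] shows only that *some* non-faulty agent fails without $2f$-redundancy. To go beyond it, we make both the goal and the redundancy quantitative.

**Definition 1 (Coverage).** An algorithm has *coverage* $c$ at accuracy $\varepsilon$ on a class of instances if, for every instance and every behavior of the faulty agents, the expected fraction of non-faulty agents whose output is within distance $\varepsilon$ of $x^*$ is at least $c$. When no accuracy is given, $\varepsilon=0$. An algorithm is *cautious* if each non-faulty agent always either outputs $x^*$ or abstains.

**Definition 2 (Ambiguity).** The non-faulty costs have *ambiguity* $\rho\in[0,1)$ if $x^*$ minimizes each of them, and every other point minimizes at most $\rho|\mathcal H|$ of them.

Thus $f$-resilience corresponds to coverage $1$. For convex differentiable costs and $|\mathcal H|=h$, $2f$-redundancy is equivalent to ambiguity $\rho<1-f/h$; see [15]. Definition 2 remains meaningful when $f\ge n/2$.

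**System architecture.** The network is complete and synchronous. The faulty set is fixed before the execution. Faulty agents may collude, and they know all costs, messages and past coin tosses.

Our algorithms use one facility that is absent from [16]: each agent makes a single *announcement*. When agent $j$ announces a value, every non-faulty agent obtains a value or $\bot$, subject to two guarantees.

- If $j$ is non-faulty, every non-faulty agent obtains its value.
- No two non-faulty agents obtain different values other than $\bot$.

This is weak broadcast, also called crusader agreement [8, 12]. It is available for every $f$ in each of the following settings.

- **A broadcast medium or trusted relay.** This provides it directly.
- **Channels shared by three agents.** Agent $j$ sends its value on every channel containing $j$. A receiver accepts if all its copies agree.
- **Unforgeable signatures.** Receivers echo the signed value, and accept it unless they see a conflicting signed value.

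Three-party channels do not suffice for Byzantine broadcast when $f\ge n/2$ [12], so our algorithms work in systems where that stronger primitive is impossible.

### 1.2 Summary of our contributions

- We determine the optimal coverage as a function of $f/n$ and $\rho$, for both general and cautious algorithms (Theorems 1 and 3).
- We give a polynomial-time, linearly convergent gradient method for a Byzantine majority. The fraction of agents that it loses is optimal up to a constant factor (Theorems 2 and 3).
- We show that both departures from [16] are necessary. Coverage collapses over pairwise channels, and it also collapses if all outputs must agree (Theorem 4).

**Theorem (Informal).** *If any $r+1$ non-faulty agents determine their common minimizer and $h^2>rn$, then all but an expected fraction $rf/(h(h-r))$ of the non-faulty agents can compute it exactly. With only pairwise channels, or with a common output, coverage is at most $1/\lfloor n/h\rfloor$, even for $r=1$.*

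For instance, take $10^6$ agents, 90% of them faulty, and suppose that any 101 non-faulty agents determine $x^*$. Coverage exceeds 99% with announcements, and is at most 10% over pairwise channels. Since a server can relay announcements, this gives a quantitative form of the remark in [16] that the P2P architecture is harder than the server-based one.

### 1.3 Related work

Work on exact fault-tolerance under redundancy [14, 15, 16, 20, 23] requires every non-faulty agent to succeed, and hence a non-faulty majority. Under $(G,B)$-gradient dissimilarity, Allouah et al. [1] show that a common output breaks down at $f/n=1/(2+B^2)$. Recent accelerated methods work below this limit [13]. Giving up a few non-faulty agents is the idea of almost-everywhere agreement [9], where it compensates for a sparse network.

A faulty majority can be tolerated given trusted data [2, 3] or fresh samples for each participant [22]. Our agents have no data hidden from the adversary.

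The closest work is on list-decodable learning, introduced by Charikar, Steinhardt and Valiant [3]. Their clustering results already place most genuine data points near an approximately correct answer. For linear regression, Karmalkar, Klivans and Kothari [19] show that anti-concentration, the analogue of $\rho<h/n$, gives a short list of candidates. Das et al. [4] compute a list efficiently from batches of size $\widetilde O(n/h)$, and smaller batches suffice under higher-moment assumptions [6]. Our contribution is the exact fraction of agents that can resolve such a list against an all-knowing adversary, the communication model that this requires, and a gradient method for general smooth costs.

Our counting argument is a weighted form of the Johnson and Dawson–Sankoff bounds [18, 5]. Our filter adds a random linear tilt, in the spirit of stochastic localization [10], to spectral filtering with multiplicative weights [17]. The tilt replaces the branching of the multifilter in [7]. Lemma 4 follows the method of Nishiyama and Sason [21]. Theorem 4 uses the covering technique of Fischer, Lynch and Merritt [11].

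## 2 Proposed Algorithm

The main component is a selection rule, by which each agent chooses among candidate solutions. The *exact algorithm* applies it to the agents' entire sets of minimizers. The *gradient algorithm* applies it to a short list produced by gradient-descent.

### 2.1 Notations and Definitions

Let $\psi:[0,\infty)\to(0,1]$ satisfy $\psi(k)=1/(k+1)$ at the integers and be linear in between. It is convex and decreasing, and $\psi(t)\ge1/(1+t)$. Call a positive integer $\ell$ *feasible* if

$$\ell\,\psi\big((\ell-1)\rho\big)\le n/h. \tag{1}$$

The integer $1$ is feasible. Since $\psi(t)\ge1/(1+t)$, every feasible $\ell$ satisfies $(\ell-1)(h-\rho n)\le f$. So for $\rho<h/n$ there is a largest feasible integer $L$. We define

$$\omega=(L-1)\rho,\qquad \gamma=\frac{\rho f}{(1-\rho)h}.$$

The condition $\rho<h/n$ is equivalent to $\gamma<1$. Under it,

$$\omega\le\frac{\rho f}{h-\rho n}=\frac{\gamma}{1-\gamma},\qquad \psi(\omega)\ge1-\gamma. \tag{2}$$

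A *weight vector* is a probability distribution on the agents. We write $u$ for the uniform distribution on $\mathcal H$, and $\mathrm{KL}(u\|w)=\sum_{j\in\mathcal H}u_j\ln(u_j/w_j)$.

### 2.2 Steps of the selection rule

The rule has parameters $\rho<h/n$ and $r\ge0$. Agent $i$ starts with a set $S_i\subseteq\mathbb R^d$ and proceeds as follows.

1. Announce $S_i$. Record the set $S_j$ obtained from each agent $j$, treating $\bot$ as the empty set.
2. Call a point $y$ *credible* if there is a weight vector $w$, called its *witness*, such that
   - $w_j\le1/h$ for every $j$;
   - $w_j=0$ unless $y\in S_j$;
   - $\sum_{j:\,z\in S_j}w_j\le\rho$ for every $z$ with $\|z-y\|>r$.
3. Choose a maximal set $C_i$ of credible points in $S_i$ whose pairwise distances exceed $2r$.
4. Output a uniformly random element of $C_i$, or $0$ if $C_i$ is empty.

The **exact algorithm** uses $S_i=\arg\min Q_i$ and $r=0$. Its deterministic **cautious variant** outputs the element of $C_i$ if $|C_i|=1$, and abstains otherwise. Like the general algorithm of [15], these algorithms place no limit on message size or computation.

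### 2.3 Steps in each iteration of the gradient algorithm

The gradient algorithm relies on two assumptions, whose constants are known to the agents. Individual costs need not be convex.

**Assumption 1 (Smoothness and strong convexity).** Each non-faulty gradient $\nabla Q_i$ is $\mu$-Lipschitz on $\mathbb R^d$, the function $Q_{\mathcal H}$ is $\lambda$-strongly convex, and $\|x^*\|\le\xi$. We write $\kappa=\mu/\lambda$.

**Assumption 2 (Gradient covariance).** For every $x$ and every unit vector $v$,

$$\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\big\langle\nabla Q_i(x)-\nabla Q_{\mathcal H}(x),v\big\rangle^2\le2\lambda B^2\big(Q_{\mathcal H}(x)-Q_{\mathcal H}(x^*)\big).$$

Convex costs that share a minimizer and satisfy Assumption 1 always satisfy Assumption 2 with $B^2=\kappa$, because $\|\nabla Q_i(x)\|^2\le2\mu(Q_i(x)-Q_i(x^*))$.

However, $B$ can be small even when every local cost is flat in most directions. Suppose each agent's cost is half the mean squared residual of $b$ noiseless standard Gaussian measurements. The population variance above is then at most $2\|x-x^*\|^2/b$. By the law of large numbers, Assumption 2 holds with $B^2=3/b$ once there are enough non-faulty agents, even if $b\ll d$.

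**Parameters.** We use constants $\bar\gamma\in[1/4,1)$ and $\delta\in(0,1)$, an accuracy $\varepsilon\in(0,\xi]$, and a tolerance $0<\nu<(1-\bar\gamma)/4$. Set

$$K=\frac4\delta,\qquad q=3(K+2),\qquad A=4\kappa\sqrt n,\qquad \eta=\frac1{qA^2},\qquad D=\ln\Big(1+\frac{(1+\delta)f}{h}\Big),$$

$$\Gamma_t=\frac{\mu\xi^2}2\Big(1-\frac\delta\kappa\Big)^t,\qquad \sigma_t^2=\frac{2\lambda\bar\gamma h}{f}\,\Gamma_t,\qquad r_0=\frac{\varepsilon\nu^2}{9\kappa^2},\qquad T=\Big\lceil\frac\kappa\delta\ln\frac{\kappa\xi^2}{r_0^2}\Big\rceil .$$

Each agent performs $M=\lceil(n/h)^{q+1}\ln(1/\nu)\rceil$ *runs* in parallel, with independent coins. A run starts with $x^0=0$ and uniform weights $w$. Its weights carry over between iterations. Iteration $t=0,\dots,T-1$ has three steps.

**Step 1.** Ask every agent $j$ for $g_j=\nabla Q_j(x^t)$. Replace a missing answer, or one of norm greater than $\mu\sqrt{2\Gamma_t/\lambda}$, by $0$.

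**Step 2.** Let $\bar g=\sum_jw_jg_j$. Suppose there is a unit vector $v$ for which the numbers $a_j=\langle g_j-\bar g,v\rangle/\sigma_t$ satisfy $V:=\sum_jw_ja_j^2>1+\delta$. Choose such a $v$, toss a fair coin $\zeta\in\{-1,1\}$, and *reweight*:

$$w_j\leftarrow w_j\big(1+\eta\zeta a_j-\eta^2K(a_j^2-V)\big). \tag{3}$$

Repeat Step 2 until there is no such $v$. Abandon the run if its total number of reweightings reaches $q^2A^4D$.

**Step 3.** Set $x^{t+1}=x^t-\bar g/\mu$.

After iteration $T-1$, each agent sends the final points of its runs to all agents, including itself. An agent handles at most $M$ queries per iteration, and at most $M$ final points, from each sender.

Agent $i$ lets $S_i$ consist of the received final points $z$ with $\|\nabla Q_i(z)\|\le\mu r_0$. It then applies the selection rule with

$$r=\frac{2\kappa r_0}{\nu},\qquad \rho=\frac{B^2}{B^2+(1-\nu)^2}, \tag{4}$$

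treating announced sets of more than $nM$ points as empty.

The reweighting is well defined. Step 1 ensures $|a_j|\le2\kappa\sqrt{f/(\bar\gamma h)}\le A$. Hence the factor in (3) differs from $1$ by at most $1/q+K/q^2\le1/2$. Its $w$-average is $1$, so $w$ remains a positive weight vector.

## 3 Fault-Tolerance Property

The first lemma bounds the number of credible points over the views of all non-faulty agents together. It is the only place where we use the second guarantee of an announcement. Its proof is in Appendix A.

**Lemma 1.** *Suppose that $y_1,\dots,y_\ell$ have pairwise distances greater than $r$, and that each is credible for some non-faulty agent. Then $\ell\le L$.*

The second lemma, proved in Appendix B, turns this into a guarantee for the agents' choices.

**Lemma 2.** *Let $y^*\in\bigcap_{i\in\mathcal H}S_i$ and $r'\ge r$. Suppose that*

*(a) each point farther than $r$ from $y^*$ lies in $S_i$ for at most $\rho|\mathcal H|$ agents $i\in\mathcal H$;*

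*(b) each closed ball of radius $r$ whose center is farther than $r'$ from $y^*$ meets $S_i$ for at most $\rho|\mathcal H|$ agents $i\in\mathcal H$.*

*Call a point good if it is within $r+r'$ of $y^*$, and bad otherwise. Then every $C_i$ with $i\in\mathcal H$ contains a good point. The average number of bad points in these sets is at most $\omega$, and the expected fraction of non-faulty agents with a good output is at least $\psi(\omega)$.*

We now state the two positive results.

**Theorem 1.** *Suppose that the non-faulty costs have ambiguity $\rho<h/n$. Then the exact algorithm has coverage $\psi(\omega)\ge1-\gamma$. Its cautious variant never outputs a wrong point, and has coverage $\max\{0,1-\omega\}$.*

Since $2\psi(\rho)=2-\rho$, the integer $2$ is infeasible exactly when $\rho<1-f/h$. In that case no two points can be credible, and every non-faulty agent succeeds. This recovers $f$-resilience under $2f$-redundancy.

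**Theorem 2.** *Fix $\bar\gamma\in[1/4,1)$. If $\bar\gamma\ge1/2$, suppose that $n/h$ exceeds a sufficiently large constant depending on $\bar\gamma$. There is a $\delta$, depending only on $\bar\gamma$, with the following property. If Assumptions 1 and 2 hold and $B^2f/h\le\bar\gamma$, then the gradient algorithm has coverage*

$$1-\frac{B^2f}{h}-5\nu$$

*at accuracy $\varepsilon$. It uses $O(\kappa\log(\kappa\xi/(\varepsilon\nu)))$ rounds and one announcement per agent. The number of gradient evaluations and arithmetic operations is polynomial in $n$, $d$, $\kappa$ and $\log(\xi/(\varepsilon\nu))$.*

The converse below holds in every communication model, including one with a trusted server.

**Theorem 3.**

*(i) Fix rational values of $h/n\in(0,1)$ and $\rho\in[0,1)$, and a feasible $\ell$. There is an integer $n_0$ such that the following holds whenever $n_0$ divides $n$. On convex quadratic costs in $\mathbb R^\ell$ with ambiguity $\rho$, no algorithm has coverage greater than $\psi((\ell-1)\rho)$ at accuracy $1/3$. No cautious algorithm has coverage greater than $\max\{0,1-(\ell-1)\rho\}$.*

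*(ii) Suppose that $f\ge h$, that $B^2f/h\le2$, and that $B^2h/4$ is an integer. On instances satisfying Assumptions 1 and 2 with $\mu=2$, $\lambda=1/2$ and $\xi=1$, no algorithm has coverage greater than $1-B^2f/(16h)$ at accuracy $1/3$.*

Taking $\ell=L$ in (i) shows that both coverages in Theorem 1 are optimal. If $\rho\ge h/n$, every $\ell$ for which $(\ell-1)\rho$ is an integer is feasible, because the left side of (1) is then at most $1/\rho$. Such $\ell$ can be arbitrarily large, so no positive coverage is possible uniformly in $n$ and $d$. The threshold is therefore exactly $f/n=1-\rho$.

**Theorem 4.** *Let $h=ks$ for integers $k\ge2$ and $s\ge1$, and let $m=1+\lfloor f/(h-s)\rfloor$. There is a family of convex quadratic instances with ambiguity $1/k$, satisfying Assumptions 1 and 2 with $\kappa\le2$ and $B^2\le4/k$, on which every algorithm of either of the following kinds has coverage at most $1/m$ at accuracy $1/3$:*

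*(i) algorithms that use only pairwise channels, even if the channels are private and both private and public coins are available;*

*(ii) algorithms, in any communication model, whose non-faulty agents always produce the same output.*

Part (i) is nearly tight. Over pairwise channels, Lemma 1 still applies to each agent's view separately. The exact algorithm therefore has coverage $1/L$, which is at least $(1-\gamma)h/n$ by (1) and (2). On the other hand, $1/m\le1/\lfloor n/h\rfloor$.

## 4 Proof of Theorem 1

Apply Lemma 2 with $y^*=x^*$ and $r=r'=0$. Both of its conditions reduce to Definition 2, and the only good point is $x^*$. This gives coverage $\psi(\omega)$, which is at least $1-\gamma$ by (2).

Every non-faulty agent has $x^*\in C_i$, so the cautious variant never errs. An agent abstains only if $C_i$ contains a bad point. By Lemma 2, this happens to at most a fraction $\omega$ of the non-faulty agents. ∎

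## 5 Proof of Theorem 2

With a faulty majority, the non-faulty gradients may themselves look like outliers. The quadratic term in (3) then reduces their weight. The next lemma shows that the random linear term compensates for this, when progress is measured by a sufficiently high power of their geometric mean weight.

**Lemma 3.** *Suppose that a reweighting takes $w$ to $w'$, and that $\mathrm{Var}_u(a)\le1$. Then*

$$\mathbb E_\zeta\,e^{-q\,\mathrm{KL}(u\|w')}\ge e^{1/(qA^4)}\,e^{-q\,\mathrm{KL}(u\|w)}.$$

(The proof is in Appendix C.)

**Lemma 4.** *There is a function $c(D)\le2$, with $c(D)\to1$ as $D\to\infty$, such that the following holds. If $\mathrm{KL}(u\|w)\le D$, and a real function $a$ on the agents has variance at most $s^2$ under both $u$ and $w$, where $s>0$, then*

$$(\mathbb E_ua-\mathbb E_wa)^2\le c(D)\,s^2\,(e^D-1).$$

(The proof is in Appendix D.)

Choose $\delta$ so that

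$$c(D)(1+\delta)^2\bar\gamma\le1-\delta. \tag{5}$$

For $\bar\gamma<1/2$ this is possible because $c(D)\le2$. Otherwise, choose $\delta$ with $(1+\delta)^3\bar\gamma\le1-\delta$. Since $D\ge\ln(n/h)$, we have $c(D)\le1+\delta$ when $n/h$ is large enough.

For a run performed by a non-faulty agent, let $N$ be its current number of reweightings, and define

$$Y=\exp\Big(-q\,\mathrm{KL}(u\|w)-\frac{N}{qA^4}\Big)\in(0,1].$$

We call the run *lost* as soon as $Y\le e^{-qD}$, and we then freeze $Y$. A run that is not lost has $\mathrm{KL}(u\|w)<D$ and has not been abandoned.

We will use the standard consequence of strong convexity

$$\|\nabla Q_{\mathcal H}(x)\|^2\ge2\lambda\big(Q_{\mathcal H}(x)-Q_{\mathcal H}(x^*)\big). \tag{6}$$

**Claim 1.** *Until a run is lost, its iterates satisfy $Q_{\mathcal H}(x^t)-Q_{\mathcal H}(x^*)\le\Gamma_t$, and its reweightings satisfy the hypothesis of Lemma 3.*

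*Proof.* The bound holds at $t=0$ by smoothness. Suppose it holds at $t$.

Assumption 2 at $x^*$ gives $\nabla Q_i(x^*)=0$ for every $i\in\mathcal H$. Hence

$$\|\nabla Q_i(x^t)\|\le\mu\|x^t-x^*\|\le\mu\sqrt{2\Gamma_t/\lambda},$$

so Step 1 alters no non-faulty answer. In every direction these answers have variance at most $2\lambda B^2\Gamma_t\le\sigma_t^2$. This is the hypothesis of Lemma 3.

Suppose that Step 2 ends without the run being lost. The answers then have variance at most $(1+\delta)\sigma_t^2$ in every direction, under both $u$ and $w$. Apply Lemma 4 in the direction of $\bar g-\nabla Q_{\mathcal H}(x^t)$. Together with (5), it gives

$$\|\bar g-\nabla Q_{\mathcal H}(x^t)\|^2\le c(D)(1+\delta)^2\sigma_t^2\,\frac fh\le2\lambda(1-\delta)\Gamma_t .$$

By smoothness,

$$Q_{\mathcal H}(x^{t+1})\le Q_{\mathcal H}(x^t)-\frac{\|\nabla Q_{\mathcal H}(x^t)\|^2}{2\mu}+\frac{\|\bar g-\nabla Q_{\mathcal H}(x^t)\|^2}{2\mu}.$$

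Using (6), we conclude that

$$Q_{\mathcal H}(x^{t+1})-Q_{\mathcal H}(x^*)\le\Big(1-\frac1\kappa\Big)\Gamma_t+\frac{1-\delta}{\kappa}\Gamma_t=\Gamma_{t+1}.\qquad\blacksquare$$

**Claim 2.** *With probability at least $1-\nu$, some run of a non-faulty agent is never lost.*

*Proof.* List the reweightings of all these runs in the order in which they occur, ordering simultaneous ones arbitrarily. Their number is bounded. Each uses a fresh coin and changes only its own run's $Y$.

By Claim 1 and Lemma 3, the conditional expectation of the new $Y$ is at least the old $Y$. Therefore $\prod(1-Y)$, taken over all $|\mathcal H|M$ runs, is a nonnegative supermartingale. This holds for every strategy of the faulty agents.

Initially each $Y$ equals $Y_0=(|\mathcal H|/n)^q\ge(h/n)^q$. Since $e^D=(n/h)(1+\delta f/n)$ and $q\delta f\ge12$,

$$Y_0-e^{-qD}\ge\Big(\frac hn\Big)^q\Big(1-\frac1{1+12/n}\Big)\ge\frac1n\Big(\frac hn\Big)^q .$$

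If all runs are lost, every factor of the product is at least $1-e^{-qD}$. By Markov's inequality, this event has probability at most

$$\Big(\frac{1-Y_0}{1-e^{-qD}}\Big)^{|\mathcal H|M}\le\exp\big(-hM(Y_0-e^{-qD})\big)\le\exp\big(-M(h/n)^{q+1}\big)\le\nu.\qquad\blacksquare$$

Suppose that some run is never lost, and let $y^*$ be its final point. By Claim 1,

$$\|y^*-x^*\|^2\le2\Gamma_T/\lambda\le r_0^2 .$$

Every non-faulty agent receives $y^*$ and finds $\|\nabla Q_i(y^*)\|\le\mu r_0$. So $y^*\in S_i$ for all $i\in\mathcal H$.

Next, let $z\ne x^*$ and project the non-faulty gradients at $z$ on the direction of $\nabla Q_{\mathcal H}(z)$. The projections have mean $\|\nabla Q_{\mathcal H}(z)\|$. By Assumption 2 and (6), their variance is at most $B^2\|\nabla Q_{\mathcal H}(z)\|^2$. With $\rho$ as in (4), Cantelli's inequality gives

$$\big|\{i\in\mathcal H:\ \|\nabla Q_i(z)\|\le\nu\|\nabla Q_{\mathcal H}(z)\|\}\big|\le\rho|\mathcal H|. \tag{7}$$

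We verify the conditions of Lemma 2 with $r'=3\kappa r/\nu$.

- If $\|z-y^*\|>r$, then $\|\nabla Q_{\mathcal H}(z)\|\ge\lambda(r-r_0)\ge\mu r_0/\nu$. Every non-faulty agent with $z\in S_i$ is therefore counted in (7). This proves (a).
- If $\|z-y^*\|>r'$, then $\|\nabla Q_{\mathcal H}(z)\|\ge\lambda(r'-r_0)\ge2\mu r/\nu$. If the ball of radius $r$ about $z$ meets $S_i$, then $\|\nabla Q_i(z)\|\le\mu(r_0+r)\le2\mu r$, so $i$ is counted in (7). This proves (b).

Since $\nu<(1-\bar\gamma)/4$, the value of $\rho$ in (4) gives

$$\gamma=\frac{B^2f}{h(1-\nu)^2}\le\frac{B^2f}{h}+4\nu<1 .$$

A good point is within $r_0+r+r'\le9\kappa^2r_0/\nu^2=\varepsilon$ of $x^*$. By Claim 2, Lemma 2 and (2), the coverage is at least

$$(1-\nu)(1-\gamma)\ge1-B^2f/h-5\nu .$$

It remains to count the work. Each iteration takes two rounds and at most $nM$ gradient evaluations per agent. Reweightings need no communication, and a run makes at most $\lceil q^2A^4D\rceil$ of them. Finding $v$ amounts to testing a $d\times d$ matrix for positive semidefiniteness. Testing whether a point is credible is a linear program with $n$ variables and $O(n^2M)$ constraints, whose constraint matrix has entries in $\{0,\pm1\}$. As $q$ is a constant, the total work is polynomial. ∎

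## 6 Proof of Theorem 3

**Part (i).** The case $\ell=1$ is trivial, so let $\ell\ge2$ and put $\theta=(\ell-1)\rho$. For a nonempty *type* $P\subseteq\{1,\dots,\ell\}$, define

$$Q_P(x)=\frac12\sum_{b\notin P}x_b^2+\frac12\Big(\sum_{b\in P}x_b-1\Big)^2 .$$

Its minimizers are the vectors supported on $P$ whose coordinates sum to $1$.

Let $t=\lfloor\theta\rfloor+1$, $p_t=t-\theta$ and $p_{t+1}=1-p_t$. Then $t+1\le\ell$, and

$$\sum_kp_k(k-1)=\theta,\qquad \sum_k\frac{p_k}{k}=\psi(\theta).$$

For $k\in\{t,t+1\}$, assign each type of size $k$ to $hp_k/\binom{\ell-1}{k-1}$ agents. These numbers are integers when $n$ is a multiple of a suitable $n_0$. Direct counting shows the following.

- Each index belongs to the types of exactly $h$ agents.
- Each pair of indices belongs to the types of exactly $h\theta/(\ell-1)=\rho h$ agents.
- The number of agents with a type is $h\ell\psi(\theta)$, which is at most $n$ by (1).

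Give any remaining agents the zero cost.

In *scenario* $a$, the non-faulty agents are those whose type contains $a$. The unit vector $e_a$ minimizes all their costs. Any other minimizer $x$ of one of these costs has $x_b\ne0$ for some $b\ne a$. It can minimize only costs whose type contains $b$, and there are $\rho h$ such non-faulty agents. So every scenario has ambiguity $\rho$.

Let every agent, faulty or not, follow the algorithm with its assigned cost. The execution then has the same distribution in all $\ell$ scenarios. An output is within $1/3$ of at most one $e_a$. Hence the expected numbers of successful non-faulty agents, summed over the scenarios, total at most $h\ell\psi(\theta)$. In some scenario the successful fraction is at most $\psi(\theta)$.

Under a cautious algorithm, an agent whose type has two or more elements must abstain. In each scenario, the other agents form a fraction $\max\{0,1-\theta\}$ of the non-faulty agents.

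**Part (ii).** Use the same construction with $\ell=\lfloor n/h\rfloor$ and $\rho=B^2/4$. This $\ell$ is feasible because $\psi\le1$. Since $f\ge h$,

$$\frac{B^2f}{8h}\le\theta\le\frac12 .$$

Only types of size one and two occur, with the integer multiplicities $h-(\ell-1)\rho h$ and $\rho h$.

Consider scenario $a$, and write $z=x-e_a$. Type $\{a\}$ has gradient $z$, and type $\{a,b\}$ has gradient $z+z_be_a+z_ae_b$. These gradients are $2$-Lipschitz. The smallest eigenvalue of the average Hessian is $1-\rho\sqrt{\ell-1}\ge1/2$, so Assumption 1 holds.

Write $z_{-a}$ for $z$ with coordinate $a$ removed. The variance in a unit direction $v$ is at most

$$\rho\sum_{b\ne a}(z_bv_a+z_av_b)^2\le\rho\big(|v_a|\,\|z_{-a}\|+|z_a|\,\|v_{-a}\|\big)^2\le\rho\|z\|^2 .$$

Since $Q_{\mathcal H}(x)\ge\|z\|^2/4$, Assumption 2 holds as well. By the argument of part (i), the coverage is at most $\psi(\theta)=1-\theta/2\le1-B^2f/(16h)$. ∎

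## 7 Proof of Theorem 4

Let $p\in\{0,\dots,m-1\}^k$. Split the $h$ non-faulty agents into $k$ groups of size $s$, and give group $j$ the cost

$$\frac12\sum_{l\ne j}(x_l-p_l)^2 . \tag{8}$$

Each agent thus knows every coordinate of $x^*=p$ but one. The ambiguity is $1/k$, and we may take $\mu=1$ and $\lambda=1-1/k$. The gradient variance in any direction is at most $\|x-p\|^2/k$. So Assumption 2 holds with $B^2=k/(k-1)^2\le4/k$.

**Part (i).** We build a larger, virtual network in which each agent takes part in $m$ scenarios.

Consider $n$ *slots*. Split the first $h$ into groups $G_1,\dots,G_k$ of size $s$, and let $O_j=\{1,\dots,h\}\setminus G_j$. Since $(m-1)(h-s)\le f$, the last $f$ slots contain $m-1$ disjoint blocks of size $h-s$. Let $\tau_j$ be a permutation of order $m$ that cyclically permutes $O_j$ and these blocks, and fixes all other slots.

A *scenario* is a pair $(\varphi,p)$, where $\varphi$ is a bijection from slots to agent identities. Define

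$$\pi_j(\varphi,p)=\big(\varphi\circ\tau_j,\ p+e_j \bmod m\big).$$

Every orbit of $\pi_j$ consists of exactly $m$ scenarios.

For each slot $a\in G_j$ and each orbit of $\pi_j$, create a *virtual agent* with identity $\varphi(a)$ and cost (8). Both are constant on the orbit. We call this agent a *member* of the $m$ scenarios in the orbit. Every scenario has $h$ members. Join two virtual agents by a channel if they are members of a common scenario.

Consider a virtual agent from group $j$. Its $s-1$ group mates are the same in all its scenarios. Its other neighbors have identities in the sets $\varphi(\tau_j^c(O_j))$ for $c=0,\dots,m-1$, one set for each scenario. These sets are disjoint from each other and from $\varphi(G_j)$. So a virtual agent has at most one neighbor of each identity. We can therefore run the algorithm on the virtual network, treating absent identities as silent.

Fix a scenario. All channels between its members are present, and every other neighbor of a member has one of the remaining $f$ identities. In a real system, let those $f$ identities be faulty and simulate the rest of the virtual network. The members' joint view is then that of the non-faulty agents in a legal execution with minimizer $p$.

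The $m$ scenarios of a virtual agent have minimizers at mutual distance at least $1$. Its output is therefore successful in at most one of them. Averaging over all scenarios, the expected fraction of successful members is at most $1/m$. The same bound holds for at least one scenario.

**Part (ii).** Take one orbit of $\pi_1$. The members of its $m$ scenarios have distinct identities, so they fit in one real system. Give any unused identities the zero cost, and let all agents follow the algorithm.

The execution is the same in all $m$ scenarios. The agents of the first group are non-faulty in each, so their output must be the common output in each. It is successful in at most one scenario. Hence some scenario has success probability at most $1/m$. ∎

## 8 Summary

We have determined the optimal fraction of non-faulty agents that can solve a distributed optimization problem exactly when $2f$-redundancy fails. With one announcement per agent, it is $\psi(\omega)$, and it stays positive until $f/n$ reaches $1-\rho$. With only pairwise channels, or with a common output, it is at most about the fraction of agents that are non-faulty. Under a gradient covariance bound, a polynomial-time gradient method loses a fraction of about $B^2f/(n-f)$ of the agents, which is optimal up to a constant factor for a Byzantine majority.

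Two questions remain open. Theorem 2 does not cover $1/2\le B^2f/h<1$ when $n/h$ is small. Also, all our results assume that the non-faulty costs share a minimizer or stationary point, and we do not know the optimal coverage for noisy costs.

## A Appendix: Proof of Lemma 1

For each agent $j$, the non-faulty agents obtain at most one value other than $\bot$. Let $S_j$ be that set, or the empty set if there is none. Every non-faulty agent records either $S_j$ or the empty set. Let $d_j$ be the number of the points $y_1,\dots,y_\ell$ that lie in $S_j$.

Let $w^a$ be a witness for $y_a$ in the view of some non-faulty agent. If $w^a_j>0$, that agent recorded a nonempty set for $j$, which must be $S_j$. So $y_a\in S_j$ on the support of $w^a$. Applying the last witness condition to each of the other $\ell-1$ points gives

$$\sum_jw^a_j(d_j-1)\le(\ell-1)\rho .$$

Since $\psi$ is convex and decreasing,

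$$\sum_{j:\,y_a\in S_j}\frac{w^a_j}{d_j}=\sum_{j:\,y_a\in S_j}w^a_j\,\psi(d_j-1)\ge\psi\big((\ell-1)\rho\big).$$

Now sum over $a$. On the left, agent $j$ contributes $d_j$ terms, each at most $1/(hd_j)$. Therefore $n/h\ge\ell\,\psi((\ell-1)\rho)$. So $\ell$ is feasible, and $\ell\le L$. ∎

## B Appendix: Proof of Lemma 2

By condition (a), $u$ is a witness for $y^*$ in the view of every non-faulty agent. As $y^*\in S_i$ and $C_i$ is maximal, $C_i$ contains a point within $2r\le r+r'$ of $y^*$. That point is good.

Among the points that are credible for some non-faulty agent, extend $\{y^*\}$ to a maximal set $Z$ with pairwise distances greater than $r$. By Lemma 1, $|Z|\le L$.

Map each point of $C_i$ to a point of $Z$ within distance $r$. This map is injective, because points of $C_i$ are more than $2r$ apart. A bad point is mapped to some $z$ with $\|z-y^*\|>r'$, and the ball of radius $r$ about $z$ meets $S_i$.

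There are at most $L-1$ such points $z$. By condition (b), each is used by at most $\rho|\mathcal H|$ non-faulty agents. Writing $b_i$ for the number of bad points in $C_i$, we obtain

$$\frac1{|\mathcal H|}\sum_{i\in\mathcal H}b_i\le(L-1)\rho=\omega .$$

Agent $i$ outputs a good point with probability at least $1/(1+b_i)=\psi(b_i)$. Since $\psi$ is convex and decreasing, the average of these probabilities is at least $\psi(\omega)$. ∎

## C Appendix: Proof of Lemma 3

Write (3) as $w'_j=w_j(1+s_j)$, and let $\Delta=\mathbb E_ua$. We have

$$|s_j|\le\tfrac12,\qquad |a_j^2-V|\le A^2,\qquad \mathbb E_ua^2\le1+\Delta^2 .$$

Using $\ln(1+s_j)\ge s_j-s_j^2$ and $s_j^2\le2\eta^2a_j^2+2\eta^4K^2A^4$, we obtain

$$\begin{aligned}
\mathrm{KL}(u\|w)-\mathrm{KL}(u\|w')&=\mathbb E_u\ln(1+s)\\
&\ge\eta\zeta\Delta+\eta^2\big(KV-(K+2)(1+\Delta^2)-2\eta^2K^2A^4\big)\\
&\ge\eta\zeta\Delta+\eta^2\big(1-(K+2)\Delta^2\big).
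\end{aligned}$$

The last step uses $KV\ge K+4$ and $2\eta^2K^2A^4=2K^2/q^2\le1$.

Multiply by $q$, exponentiate, and average over $\zeta$:

$$\mathbb E_\zeta\,e^{q(\mathrm{KL}(u\|w)-\mathrm{KL}(u\|w'))}\ge\cosh(q\eta\Delta)\,\exp\big(q\eta^2-q(K+2)\eta^2\Delta^2\big).$$

We have $|q\eta\Delta|\le1/A\le1$, and $\cosh y\ge e^{y^2/3}$ for $|y|\le1$. Since $q=3(K+2)$, the terms in $\Delta^2$ cancel. The right side is therefore at least $e^{q\eta^2}=e^{1/(qA^4)}$. ∎

## D Appendix: Proof of Lemma 4

Let $\Delta=\mathbb E_ua-\mathbb E_wa$, $y=\Delta^2/s^2$ and $m^t=(1-t)u+tw$. Differentiating $\mathrm{KL}(u\|m^t)$ in $t$ and integrating gives

$$\mathrm{KL}(u\|w)=\int_0^1t\sum_j\frac{(u_j-w_j)^2}{m^t_j}\,dt .$$

The variance of $a$ under $m^t$ is at most $s^2+t(1-t)\Delta^2$. By the Cauchy–Schwarz inequality,

$$\Delta^2=\Big(\sum_j(u_j-w_j)(a_j-\mathbb E_{m^t}a)\Big)^2\le\big(s^2+t(1-t)\Delta^2\big)\sum_j\frac{(u_j-w_j)^2}{m^t_j}.$$

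Combining these and pairing $t$ with $1-t$, we obtain

$$D\ge\int_0^1\frac{ty\,dt}{1+t(1-t)y}=\int_0^{1/2}\frac{y\,dt}{1+t(1-t)y}. \tag{9}$$

The denominator is at most $1+ty$. Hence $D\ge\ln(1+y/2)$, that is, $y\le2(e^D-1)$.

For $t\le1/2$, the denominator is also at most $(1-t)(1+t(y+2))$. Substituting this in (9) and integrating by partial fractions gives

$$D\ge\frac{y}{y+3}\ln(y+4).$$

If $y>e^D-1$, it follows that $\ln y\le D+3D/(e^D-1)$. The lemma therefore holds with

$$c(D)=\min\Big\{2,\ \frac{e^D}{e^D-1}\exp\Big(\frac{3D}{e^D-1}\Big)\Big\},$$

which tends to $1$ as $D\to\infty$. ∎
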